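# Limits of Loop Corrections in Random Feature Models: Critical Widths for the Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Loop expansions predict the errors of random feature ridge regression from a few moments of the empirical kernel. We determine, up to constants, the best worst-case accuracy that any such prediction can have, for bounded independent features, a fixed design, and an arbitrary test population. With $N$ samples and fixed kernel-level regularization, the mean kernel determines the test error exactly when the width is large compared with $N^2$. The one-loop formula of Kim (2026) lowers this threshold to $N^{3/2}$, and fails below it even for tanh features. An explicit cubic formula using the same mean and covariance lowers it to $N^{5/4}$. No function of the mean and covariance goes further. With $m\ge2$ moments the threshold is $N^{1+1/(2m)}$. Below it, two ensembles can share all these moments while one test error tends to zero and the other diverges.

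## 1 Introduction

### 1.1 Random Features at Finite Width

A random feature model fits a linear readout to $n$ randomly drawn functions (Rahimi and Recht, 2007). Its predictor is a nonlinear function of a random kernel, so its average errors depend on the fluctuations of that kernel. Effective theories of wide networks organize these fluctuations into cumulants, or vertices, of increasing order (Yaida, 2020; Roberts et al., 2022).

Kim (2026) computed the first correction to the training error, test error, and generalization gap from the mean kernel $G$ and its covariance vertex $V$. The remainder there is $O(n^{-3/2})$ at fixed sample size $N$ and fixed kernel-level regularization $\gamma$. That work proves that train-restricted vertices do not determine the test correction. It also locates numerically a width–regularization boundary for the truncation, using the diagnostic $q_\Theta=\|(G+\gamma I)^{-1}(K-G)\|$.

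### 1.2 A Minimax Perspective on the Loop Expansion

A truncation can fail because it uses its vertices inefficiently, in which case a resummation may repair it. It can also fail because the vertices do not determine the observable.

To separate these causes, we reveal all vertices through order $m$, including the mixed train–test ones, and allow any function of them as a prediction. The best worst-case error then limits every resummation, Padé approximant, or self-consistent equation built from the same input.

### 1.3 Relation to Earlier Work and Scope

The closest work is Kim (2026). Avron et al. (2017) show that about $N/\gamma$ Fourier features, up to logarithms, are necessary and sufficient for spectral approximation of the training kernel. Wang (2019) and Wang and Zhu (2023) bound the out-of-sample discrepancy between random feature and kernel regression, under assumptions linking the test points to the design. These results concern one particular approximation.

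Deterministic equivalents predict the test error from the mean kernel alone, under concentration assumptions on the features and restrictions on the test data (Latourelle-Vigeant and Paquette, 2023; Defilippis et al., 2024). Our lower bound shows that, without such assumptions, no finite number of vertices suffices at proportional width.

Several of our tools are established. We use Lindeberg replacement (see Chatterjee, 2006), the Hoeffding decomposition (Efron and Stein, 1981), and an operator moment estimate in the style of Buchholz (2001). Lower bounds by moment matching are familiar from functional estimation (Lepski et al., 1999; Wu and Yang, 2016). That random vector norms destroy universality is known for sample covariance matrices (El Karoui, 2009).

Our upper bounds cover bounded independent features, such as Fourier features and one-layer tanh networks. They do not cover deeper networks. The lower bounds can be realized within the Gaussian network model of Kim (2026), so they constrain any theory covering that model. They use a test population different from the design distribution, as that model permits.

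### 1.4 Contributions

Put $\kappa=N/\gamma$, so that the ridge penalty is $\lambda=n/\kappa$.

- We find the minimax error of predicting the test error from $m$ vertices (Corollary 4.4). When $\lambda$ is at least a fixed small power of $n$, it has order
$$
\min\Big\{1,\ \lambda^{-m}\big(\sqrt{\kappa\wedge N\lambda}+\kappa\wedge\lambda\big)\Big\}.
$$
- We show that the one-loop formula has worst-case error of order $\kappa/\lambda^2$ (Proposition 5.2). In a tanh network it can tend to zero while the true error diverges, although $q_\Theta\to0$ (Proposition 5.3).
- We give a finite formula in $G$ and $V$ that attains the optimal threshold $N^{5/4}$ (Proposition 5.4).

The resulting critical widths, up to constants, are as follows.

| Prediction | $\gamma$ fixed, $N\to\infty$ | $N$ fixed, $\gamma\to0$ |
|---|---|---|
| Best function of $G$ | $N^2$ | $\gamma^{-2}$ |
| One-loop formula | $N^{3/2}$ | $\gamma^{-3/2}$ |
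| Best function of $G,V$ | $N^{5/4}$ | $\gamma^{-1}$, up to $\log(1/\gamma)$ |
| Best function of $m\ge2$ vertices | $N^{1+1/(2m)}$ | $\gamma^{-1}$, up to $\log(1/\gamma)$ |

## 2 Preliminaries

### 2.1 Model and notation

An *instance* consists of an input space $\mathcal X$, training points $x_1,\dots,x_N$, a target $y:\mathcal X\to[-1,1]$, a population $\mu$, and the law $\nu$ of a jointly measurable random function $\phi:\mathcal X\to[-1,1]$. The features $\phi_1,\dots,\phi_n$ are independent with law $\nu$. Expectations are over the features.

The empirical kernel is $K(x,x')=n^{-1}\sum_i\phi_i(x)\phi_i(x')$. Write $K$ for its training matrix, $k(x)=(K(x_j,x))_j$, and $\mathbf y=(y(x_j))_j$. Set
$$
\psi_i=N^{-1/2}(\phi_i(x_j))_j,\qquad \bar y=N^{-1/2}\mathbf y,\qquad S=\sum_i\psi_i\psi_i^\top .
$$
Ridge regression with mean squared loss and penalty $\lambda\|w\|^2$ has $\gamma=N\lambda/n$ and
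$$
f(x)=k(x)^\top(K+\gamma)^{-1}\mathbf y=\sum_i\phi_i(x)\psi_i^\top(S+\lambda)^{-1}\bar y,
\qquad
\mathcal E_{\rm tr}=\lambda^2\|(S+\lambda)^{-1}\bar y\|^2 .
\tag{1}
$$
Since $s/(s^2+\lambda)\le1/(2\sqrt\lambda)$, any collection of at most $n$ features satisfies
$$
\Big\|(S+\lambda)^{-1}\sum_i\phi_i(x)\psi_i\Big\|\le\tfrac12\sqrt\kappa .
\tag{2}
$$
The mean test error is
$$
T=\int T_x\,d\mu(x),\qquad T_x=\mathbb E\,(f(x)-y(x))^2 .
$$

We assume throughout that $N\ge4$, $\kappa\ge4$, and $\lambda\ge1$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $m$ and on the exponent $\varepsilon$ when it appears. In limits with $\gamma$ or $N$ fixed, they may also depend on the fixed parameter.

### 2.2 Vertices and prediction rules

Two laws are *$m$-equivalent* if the entries $K(x,x')$, over all $x,x'\in\mathcal X$, have the same joint moments through order $m$. Cumulants add over independent features. Hence this holds exactly when the laws agree on all even polynomials of degree at most $2m$ in the values of $\phi$.

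A *rule of order $m$* is any function $\widehat T$ of $(n,\gamma)$ and the instance that depends on $\nu$ only through its $m$-equivalence class. Define
$$
\operatorname{err}(\widehat T)=\sup\frac{|\widehat T-T|}{1+T},
\qquad
\mathfrak M_m(n,N,\gamma)=\inf_{\widehat T\text{ of order }m}\operatorname{err}(\widehat T),
$$
where the supremum is over instances with $N$ training points. The *critical width* is the least width beyond which this error stays below a fixed, sufficiently small tolerance.

For a fixed test point $x$, let $G=\mathbb EK$, $\Delta=K-G$, $g=\mathbb Ek(x)$, $\eta=k(x)-g$, and $R=(G+\gamma)^{-1}$. The covariance of $(\Delta,\eta)$ is $V/n$. The homogeneous Taylor terms of $f=f(x)$ are
$$
f_0=g^\top R\mathbf y,\qquad
f_j=(\eta-\Delta Rg)^\top(-R\Delta)^{j-1}R\mathbf y\quad(j\ge1).
\tag{3}
$$
We write $f_{\ge j}=f-\sum_{l<j}f_l$ and $z_0=f_0-y(x)$. No convergence of the series is assumed.

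## 3 Comparison of Ensembles with Equal Vertices

### 3.1 Whitened form of the predictor

Append the test coordinate to obtain $\hat\psi_i=(\psi_i,\phi_i(x))$ and $\hat S=\sum_i\hat\psi_i\hat\psi_i^\top$. Define
$$
H=\mathbb E\hat S+\lambda,\quad \xi_i=H^{-1/2}\hat\psi_i,\quad M=\mathbb E\xi_i\xi_i^\top,\quad Z_i=\xi_i\xi_i^\top-M,\quad X=\sum_iZ_i .
$$
Then $\hat S+\lambda=H^{1/2}(I+X)H^{1/2}$, and
$$
\|\xi_i\|^2\le\frac2\lambda,\qquad \|Z_i\|\le\frac2\lambda,\qquad M\preceq\frac In,\qquad \mathbb EZ_i^2\preceq\frac2\lambda M .
\tag{4}
$$

**Proposition 3.1 (Whitened expansion).** There are a deterministic orthogonal projection $P$ and deterministic vectors $u,v$ with $\|u\|\|v\|\le\sqrt{2\kappa}$ such that, for $j,J\ge1$,
$$
f_j=u^\top X(-PX)^{j-1}v,\qquad
|f_{\ge J+1}|\le3\kappa\,\|v\|\,\|(PXP)^JXu\| .
\tag{5}
$$
Moreover, $X_0:=R^{1/2}\Delta R^{1/2}$ equals $U^\top XU$ for a deterministic isometry $U$.

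*Proof.* Let $\iota$ embed $\mathbb R^N$ as the first $N$ coordinates, and let $\mathbf e$ be the last basis vector. Put
$$
H_0=\iota^\top H\iota,\quad U=H^{1/2}\iota H_0^{-1/2},\quad P=UU^\top,\quad v=UH_0^{-1/2}\bar y,\quad w=H^{1/2}\mathbf e,\quad u=(I-P)w .
$$
Then $U^\top U=I$, $U^\top XU=X_0$, $\|v\|^2\le1/\lambda$, and $\|u\|^2\le n+\lambda\le2n$.

The matrix $Q=(I+PXP)^{-1}$ preserves the range of $P$. By (1),
$$
f=\mathbf e^\top(\hat S+\lambda)\iota\,\big(\iota^\top(\hat S+\lambda)\iota\big)^{-1}\bar y
=w^\top(I+X)Qv=w^\top v+u^\top XQv .
$$
Insert $Q=\sum_{j<J}(-PXP)^j+(-PXP)^JQ$ and compare homogeneous terms. Finally, $I+X\succeq\lambda H^{-1}$ and $\|H\|\le3n$ give $\|Q\|\le3\kappa$. ∎

We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1). For independent centered symmetric matrices with $\|Z_i\|\le L$ and $\sum_i\mathbb EZ_i^2\preceq\Gamma$, it states that
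$$
\Pr\Big\{\lambda_{\max}\Big(\sum_i Z_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}\Gamma}{\|\Gamma\|}\exp\Big(-\frac{t^2/2}{\|\Gamma\|+Lt/3}\Big)
$$
when $t\ge\|\Gamma\|^{1/2}+L/3$. For smaller $t>0$ the right side exceeds one.

Take $L=2/\lambda$ and $\Gamma=(2/\lambda)M'$, where $M'$ is $nM$ with one top eigenvalue raised to one. Since $\operatorname{tr}M'\le3\kappa$, applying the inequality to $\pm X$ and integrating gives, for $p\ge1$,
$$
\Pr\{\|X\|\ge t\}\le24\kappa\,e^{-\lambda(t\wedge t^2)/6},
\qquad
(\mathbb E\|X\|^p)^{1/p}\le C\Big(\sqrt{\tfrac{p+\log\kappa}{\lambda}}+\tfrac{p+\log\kappa}{\lambda}\Big).
\tag{6}
$$

### 3.2 Total influence of the features

The total influence of the features always bounds the variance from above. We need a reverse inequality, which holds because $f$ is close to a polynomial of low degree.

**Proposition 3.2 (Reverse Efron–Stein inequality).** Let $\lambda\ge C_0\log n$ for a large absolute constant $C_0$, and put $J=\lceil3\log n\rceil$. If also $\lambda\ge n^\varepsilon$, one may instead take $J=\lceil6/\varepsilon\rceil$. With $\mathbb E_n$ denoting integration over $\phi_n$,
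$$
n\,\mathbb E(f-\mathbb E_nf)^2\le J\operatorname{Var}f+C .
$$

*Proof.* For either choice of $J$, (6) gives $\mathbb E\|X\|^{2J+2}\le Cn^{-4}$. By (5) and $\kappa\le n$, we get $n\,\mathbb Ef_{\ge J+1}^2\le C$.

Let $f=\sum_{\omega\subseteq\{1,\dots,n\}}f^\omega$ be the Hoeffding decomposition. By symmetry, the left side of the claim is $\sum_\omega|\omega|\,\mathbb E(f^\omega)^2$. Terms with $|\omega|\le J$ contribute at most $J\operatorname{Var}f$. The polynomial $f_0+\dots+f_J$ has no component with $|\omega|>J$, so the other terms contribute at most $n\,\mathbb Ef_{\ge J+1}^2$. ∎

### 3.3 Comparison of the errors

**Proposition 3.3 (Moment comparison).** Let $\lambda$ and $J$ be as in Proposition 3.2. Put $\delta_1=\kappa/\lambda$ and
$$
\delta_m=\lambda^{-m}\big(\sqrt{\kappa\wedge JN\lambda}+\kappa\wedge J\lambda\big),\qquad m\ge2 .
$$
If $\nu_0$ and $\nu_1$ are $m$-equivalent, then
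$$
\Big|\log\frac{1+T(\nu_1)}{1+T(\nu_0)}\Big|\le C\delta_m,
\qquad
|\mathbb E_{\nu_1}\mathcal E_{\rm tr}-\mathbb E_{\nu_0}\mathcal E_{\rm tr}|\le C\lambda^{-m}.
$$

*Proof.* Fix $x$ and draw the features from $\nu_s=(1-s)\nu_0+s\nu_1$. Write $\langle\cdot\rangle$ for $\mathbb E_n$, and $\phi,\psi$ for the last feature. On even polynomials in $\phi$ of degree at most $2m$, the operation $\langle\cdot\rangle$ agrees with integration against either $\nu_0$ or $\nu_1$.

*Step 1: adding one feature.* A superscript minus denotes omission of the last feature, with $\lambda$ unchanged. Put $B=(S^-+\lambda)^{-1}$, $\mathbf k=\sum_{i<n}\phi_i(x)\psi_i$, and
$$
z=f^--y(x),\qquad r=\phi(x)-\mathbf k^\top B\psi,\qquad a=\psi^\top B\bar y,\qquad t=\psi^\top B\psi .
$$
The Sherman–Morrison formula gives
$$
f=f^-+\frac{ra}{1+t}.
\tag{7}
$$
We always have $|a|\le1/\lambda$ and $0\le t\le1/\lambda$. By (2), $|r|,|z|\le\sqrt\kappa$.

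Let $\Omega$ be the event $\hat S^-+\lambda\succeq H/4$, which does not involve the last feature. Since $\lambda\ge8$, it holds whenever $\|X\|\le1/2$. Thus $\Pr(\Omega^c)\le n^{-2}$ by (6).

The vector $\mathbf p=(-B\mathbf k,1)$ satisfies $r=\mathbf p^\top\hat\psi$ and
$$
\mathbf p^\top(\hat S^-+\lambda)\mathbf p=\sum_{i<n}\phi_i(x)^2+\lambda-\mathbf k^\top B\mathbf k\le2n .
$$
On $\Omega$ we have $n\langle\hat\psi\hat\psi^\top\rangle\preceq4(\hat S^-+\lambda)$, and hence
$$
\langle r^2\rangle\le8,\qquad n\langle a^2\rangle\le4/\lambda,\qquad n\langle t\rangle\le4N .
\tag{8}
$$
Including $\Omega^c$, we obtain
$$
\mathbb E\langle r^2\rangle\le9,\qquad n^2\,\mathbb E[\langle r^2\rangle\langle a^2\rangle]\le33\kappa .
\tag{9}
$$

*Step 2: the influence.* Let $\mathcal D=n\,\mathbb E[r^2a^2]$. By (9), $\mathcal D\le9\kappa/\lambda$. By (7) and $t\le1$,
$$
\mathcal D\le4n\,\mathbb E(f-f^-)^2\le4n\,\mathbb E(f-\mathbb E_nf)^2+4n\,\mathbb E[\langle r^2\rangle\langle a^2\rangle].
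$$
Proposition 3.2 therefore yields
$$
\mathcal D\le C(1+T_x)\Big(\frac\kappa\lambda\wedge J\Big),
\qquad
\mathbb Ez^2\le2T_x+\frac{2\mathcal D}n\le C(1+T_x).
\tag{10}
$$

*Step 3: cancellation.* The loss is $z^2+2z\,ra(1+t)^{-1}+r^2a^2(1+t)^{-2}$. Expand $(1+t)^{-1}$ through degree $m-1$ and $(1+t)^{-2}$ through degree $m-2$, the latter polynomial being zero if $m=1$. This writes the loss as an even polynomial in $\phi$ of degree at most $2m$, plus a remainder $\rho$ with
$$
|\rho|\le2|z|\,|ra|\,t^m+m\lambda^{1-m}r^2a^2 .
\tag{11}
$$
The polynomial integrates to zero against $\nu_1-\nu_0$. By symmetry of the features,
$$
\frac{d}{ds}T_x(\nu_s)=n\,\mathbb E\int\rho\,d(\nu_1-\nu_0).
$$

For $j=0,1$, Cauchy–Schwarz and (9) give
$$
n\,\mathbb E\Big[|z|\int|ra|\,t^m\,d\nu_j\Big]\le\lambda^{-m}\sqrt{33\kappa\,\mathbb Ez^2}.
$$
If $m\ge2$, then $\int r^2a^2\,d\nu_j=\langle r^2a^2\rangle$. Using $t^{2m}\le\lambda^{1-2m}t$ and (8), the same quantity is also at most
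$$
\lambda^{-m}\sqrt{4N\lambda\,\mathcal D\,\mathbb Ez^2}+\lambda^{-m},
$$
where the last term accounts for $\Omega^c$.

The second term of (11) contributes at most $C\lambda^{1-m}\mathcal D$ if $m\ge2$. If $m=1$, it contributes at most $Cn\lambda^{-2}\mathbb E\langle r^2\rangle\le C\kappa/\lambda$. With (10), these estimates give
$$
\Big|\frac{d}{ds}T_x(\nu_s)\Big|\le C\delta_m\big(1+T_x(\nu_s)\big).
$$
Integration over $x$, followed by Gronwall's inequality, proves the first claim.

*Step 4: training error.* We have $\mathcal E_{\rm tr}=\lambda^2\|B\bar y-aB\psi/(1+t)\|^2$. Put $a'=\psi^\top B^2\bar y$. The same expansion leaves a remainder bounded by
$$
2\lambda^{2-m}|aa'|+m\lambda^{1-m}a^2 .
$$
On $\Omega$ we have $n\langle a^2\rangle\le4/\lambda$ and $n\langle a'^2\rangle\le4/\lambda^3$. On $\Omega^c$ the remainder is at most $C\lambda^{-m}$. The derivative in $s$ is thus at most $C\lambda^{-m}$ in absolute value. ∎

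## 4 Non-Identifiability and the Minimax Rate

### 4.1 Ensembles with matching vertices

The construction has two kinds of features. Frequent, weak features carry the fit to the test point. Rare, strong features vanish at the test point but compete for the same labels. The extent of this competition depends on more than the first $m$ moments of their squared norms.

Let $d$ be a power of four with $4\le d\le N\wedge\kappa$. The Hadamard matrix $(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes\log_4d}$ has column sums $\sqrt d$. Repeat each column $\lfloor N/d\rfloor$ times, pad with zero columns, and normalize the rows. This gives orthonormal vectors $\chi_1,\dots,\chi_d\in\mathbb R^N$ with entries at most $\sqrt{2/N}$ in absolute value. The choice
$$
\bar y=(2d)^{-1/2}\sum_b\chi_b
$$
gives labels in $[0,1]$. Take $\mathcal X=\{x_1,\dots,x_N,x_\star\}$ and $\mu=\delta_{x_\star}$.

Let $\pi_0$ and $\pi_1$ be the laws of $\mathrm{Bin}(m+1,\tfrac12)/(2m+2)$, conditioned on the binomial being even and odd, respectively. The integral formula for finite differences gives
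$$
\int\varphi\,d(\pi_0-\pi_1)=c_m(-1)^{m+1}\,\mathbb E\,\varphi^{(m+1)}(\varsigma),\qquad c_m>0,
\tag{12}
$$
where $\varsigma\in[0,\tfrac12]$ is a sum of $m+1$ independent uniform variables on $[0,1/(2m+2)]$. In particular, $\pi_0$ and $\pi_1$ share their first $m$ moments.

Put $p=d/(2\kappa)$ and fix $\theta\in[0,1]$. Let $\zeta_b=1$ for half of the indices and $\zeta_b=-1$ for the rest. For $j,k\in\{0,1\}$, define $\nu_{jk}$ by choosing $b$ uniformly and setting
$$
(\psi,\phi(x_\star))=
\begin{cases}
(\sqrt p\,\chi_b,\ \theta\zeta_b)&\text{with probability }1/2\quad\text{(weak)},\\
(\sqrt s\,\chi_b,\ 0)&\text{with probability }p\quad\text{(strong)},\\
(0,0)&\text{otherwise}.
\end{cases}
$$
Here $s\sim\pi_j$ if $\zeta_b=1$, and $s\sim\pi_k$ if $\zeta_b=-1$. All feature values lie in $[-1,1]$, and the four laws are $m$-equivalent.

**Proposition 4.1 (Hidden bias and variance).** For $\lambda\ge C$, the prediction $f=f(x_\star)$ has the following properties.

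1. $\operatorname{Var}f\le\theta^2\kappa/(4d\lambda)$ under all four laws, and $\mathbb E_{00}f=\mathbb E_{11}f=0$.
2. $|\mathbb E_{10}f|\asymp\theta\sqrt\kappa\,\lambda^{-m}$.
3. If $d=4$, then $\mathbb E_{00}f^2-\mathbb E_{11}f^2\ge c\,\theta^2\kappa\,\lambda^{-m}$.

*Proof.* Let $Y_b$ be $p$ times the number of weak features with index $b$. Let $W_b$ be $\lambda+Y_b$ plus the sum of $s$ over the strong features with that index. By (1),
$$
f=A\sum_b\zeta_b\frac{Y_b}{W_b},\qquad A=\frac{\theta\sqrt\kappa}{d}.
$$
Deleting a feature changes $f$ by at most $A\|\psi\|^2/\lambda$. Also $\mathbb E\|\psi\|^4\le p/2$ and $np=d\lambda/2$. The Efron–Stein inequality gives $\operatorname{Var}f\le A^2d/(4\lambda)$.

This bound holds for any collection of at most $n$ independent features, each drawn from one of the four laws. If only $\nu_{00}$ and $\nu_{11}$ are used, the pairs $(Y_b,W_b)$ are exchangeable, so $\mathbb Ef=0$. This proves the first claim.

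For the other claims, change the law of one feature at a time. From now on, compute $Y=Y_b$ and $W=W_b$ from the other $n-1$ features. Then
$$
\mathbb EY\ge\lambda/5,\qquad \operatorname{Var}Y\le\lambda/8,\qquad \mathbb E(W-\lambda)\le\lambda/2 .
$$
For $\lambda\ge50$, the inequalities of Chebyshev and Markov show that $Y\ge\lambda/10$ and $W\le3\lambda$ with probability at least $1/2$. Since $W\ge\max(Y,\lambda)$ always,
$$
\mathbb E\frac{Y}{(W+\varsigma)^{m+2}}\asymp\lambda^{-m-1},
\qquad
\mathbb E\frac{Y^2}{(W+\varsigma)^{m+3}}\asymp\lambda^{-m-1}.
\tag{13}
$$

A replacement matters only when the replaced feature is strong. The prediction is then
$$
f[s]=F+\zeta_b\frac{AY}{W+s},
$$
with $F$ independent of $s$. In passing from $\nu_{00}$ to $\nu_{10}$, only indices with $\zeta_b=1$ are affected. By (12) and (13), each replacement lowers the mean by an amount of order $pA\lambda^{-m-1}$. Summing over the $n$ replacements proves the second claim.

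For the third claim, pass from $\nu_{00}$ to $\nu_{11}$ and use
$$
(-\partial_s)^{m+1}f[s]^2=\frac{(m+1)!\,AY}{(W+s)^{m+2}}\Big(2\zeta_bf[s]+\frac{mAY}{W+s}\Big).
$$
The first part of the proof gives $\mathbb E|f[\varsigma]|\le A/\sqrt\lambda+A/\lambda$ when $d=4$. The first term therefore has expectation $O(A^2\lambda^{-m-3/2})$. By (13), the second has expectation at least $cA^2\lambda^{-m-1}$, and it dominates for $\lambda\ge C$. Apply (12) and sum over replacements, using $np=2\lambda$. ∎

**Corollary 4.2 (Vanishing and divergent errors with equal vertices).** Fix $m$ and $\gamma$, and let $N\log N\ll n\ll N^{1+1/(2m)}$. There are two $m$-equivalent laws, with a common design, target, and population, for which $T\to0$ and $T\to\infty$, respectively. Both have $\mathbb Eq_\Theta\to0$.

*Proof.* Take $d$ maximal, $\theta=1$, and $y(x_\star)=0$. Then $T(\nu_{00})\le C/\lambda$ and $T(\nu_{10})\ge c\kappa\lambda^{-2m}$. The matrices $G$ and $\Delta$ commute, so $q_\Theta=\|X_0\|\le\|X\|$. Now apply (6). ∎

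### 4.2 Realization by Gaussian networks

**Proposition 4.3 (Network realization).** Any two finitely supported $m$-equivalent laws on $N+1$ points are total-variation limits of pairs of $m$-equivalent laws of the form $\phi(x)=\sigma(wx)$. Here $w\sim\mathcal N(0,1)$, the activations $\sigma$ are measurable with values in $[-1,1]$, and each pair uses common scalar inputs.

*Proof.* Take inputs $x_j=\beta^j$ for $1\le j\le N+1$, with $\beta>1$. Write $\log_\beta|w|=\ell+\upsilon$, where $\ell\in\mathbb Z$ and $\upsilon\in[-\tfrac12,\tfrac12)$. Regard the atoms $\varphi_k$ of a given law $\nu$ as functions on $\mathbb Z$, extended by zero.

By Lyapunov's theorem, finitely many nonatomic probability measures admit a common partition with any prescribed masses (Dubins and Spanier, 1961). We can therefore partition $[-\tfrac12,\tfrac12)$ into sets $E_k$ with
$$
\Pr(\upsilon\in E_k\mid\ell=i)=\nu(\varphi_k)\qquad\text{for all }|i|\le N .
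$$
Define $\sigma(\pm\beta^{j+t})=\varphi_k(j)$ for $j\in\mathbb Z$ and $t\in E_k$, and put $\sigma(0)=0$.

Given $\ell=i$, the feature is a sample from $\nu$ shifted by $i$, and it is zero if $|i|>N$. Shifts and common mixtures preserve $m$-equivalence. Finally, $\Pr(\ell=0)\to1$ as $\beta\to\infty$. ∎

The loss is bounded by (2), so the mean errors converge along this approximation. The lower bound below thus persists for Gaussian-initialized networks of depth one.

### 4.3 The minimax rate

**Corollary 4.4 (Optimal accuracy from $m$ vertices).** Fix $m\ge1$ and $\varepsilon>0$. For $n\ge C$ and $\lambda\ge n^\varepsilon$,
$$
\boxed{\ \mathfrak M_m(n,N,\gamma)\asymp\min\Big\{1,\ \lambda^{-m}\big(\sqrt{\kappa\wedge N\lambda}+\kappa\wedge\lambda\big)\Big\}.\ }
\tag{14}
$$
The lower bound needs only $\lambda\ge C$ and uses instances with $T\le C$. For all $\lambda\ge C_0\log n$, one has $\mathfrak M_m\le C\delta_m$ with $J=\lceil3\log n\rceil$. The same statements hold for the gap $T-\mathbb E\mathcal E_{\rm tr}$, with errors divided by $1+T$.

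*Proof.* For the upper bound, select one law from each equivalence class and report its mean error. Proposition 3.3 bounds the error of this rule by $C\delta_m$ when $\delta_m\le1$. The zero rule always has error at most one. For $m=1$, note that the right side of (14) has order $1\wedge(\kappa/\lambda)$.

For the lower bound, a rule must give the same answer on equivalent laws. First take $d$ maximal and
$$
\theta\sqrt\kappa=\min\{\sqrt\kappa,\sqrt{d\lambda},\lambda^m\}.
$$
By Proposition 4.1, both $T(\nu_{00})$ and $T(\nu_{10})$ are at most $C$. Their difference is affine in $y(x_\star)$, with slope of magnitude $2|\mathbb E_{10}f|$. One of the choices $y(x_\star)=\pm1$ therefore gives
$$
\mathfrak M_m\ge c\,|\mathbb E_{10}f|\ge c\min\{1,\lambda^{-m}\sqrt{\kappa\wedge N\lambda}\}.
$$

Next take $d=4$, $y(x_\star)=0$, and $\theta^2\kappa=\kappa\wedge\lambda$. The test errors under $\nu_{00}$ and $\nu_{11}$ are at most one, and they differ by at least $c\lambda^{-m}(\kappa\wedge\lambda)$. Together the two bounds prove (14).

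The training errors depend on neither $y(x_\star)$ nor $\theta$. For the gap, the first argument is unchanged. In the second, either the stated $\theta$ or $\theta=0$ gives at least half the separation. ∎

For $m=1$, (14) is small exactly when $\lambda\gg\kappa$, so the critical width has order $\kappa^2$. For $m\ge2$ and fixed $\gamma$, it is small exactly when $\lambda^{2m}\gg\kappa$, which gives $N^{1+1/(2m)}$. For $m\ge2$ and fixed $N$, the bounds at $\lambda\ge C$ and $\lambda\ge C_0\log n$ place the critical width between $c\kappa$ and $C\kappa\log\kappa$.

## 5 Explicit Formulas in Terms of $G$ and $V$

### 5.1 Dimension-free moment bounds

**Proposition 5.1 (Power counting).** Let $A_1,\dots,A_{k-1}$ be deterministic contractions, and suppose that $i_1,\dots,i_k$ take $b$ distinct values. Then
$$
\|\mathbb E[Z_{i_1}A_1Z_{i_2}\cdots A_{k-1}Z_{i_k}]\|\le n^{-b}(2/\lambda)^{k-b},
\tag{15}
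$$
and the expectation vanishes if some index occurs only once. Consequently, for fixed $i,j\ge1$ and $\lambda\ge\kappa^{1/4}$,
$$
|\mathbb Ef_j|\le C\sqrt\kappa\,\lambda^{-\lceil j/2\rceil},\qquad
|\mathbb Ef_if_j|\le C\kappa\,\lambda^{-\lceil(i+j)/2\rceil},\qquad
\|f_{\ge j}\|_{L^2}\le C\sqrt\kappa\,\lambda^{-j/2},
\tag{16}
$$
with constants depending only on $i,j$.

*Proof.* An index occurring once gives zero by centering. Otherwise, apply the factors from right to left to a unit vector, and integrate out each feature immediately after its last use.

Track the $L^2$ norm of the resulting vector, using (4). The first use of a feature multiplies it by at most $(2/(n\lambda))^{1/2}$, by independence. The last use, with its integration, costs the same factor by Cauchy–Schwarz. Each other use costs at most $2/\lambda$. This proves (15).

Each coincidence pattern has at most $n^b$ index tuples, and only patterns with $b\le k/2$ contribute. Hence
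$$
\|\mathbb E[XA_1\cdots A_{k-1}X]\|\le C_k\lambda^{-\lceil k/2\rceil}.
$$
The first two bounds in (16) follow from (5), with a normalized $vu^\top$ as one contraction in the second. For the third, expand through $J=j+7$. By (5), the remainder has norm at most $C\kappa^{3/2}\lambda^{-j/2-4}$, and $\kappa\le\lambda^4$. ∎

### 5.2 The one-loop formula

Put $\alpha_j=(-R\Delta)^jR\mathbf y$, $\Sigma=\mathbb E\eta\eta^\top$, and $\bar C=gg^\top+\Sigma$. The mean-plus-covariance prediction of Kim (2026, Corollary 3.6) is the $\mu$-integral of
$$
\widehat T^{\rm loop}_x=\alpha_0^\top\bar C\alpha_0+\mathbb E\big[2\alpha_0^\top\bar C\alpha_2+\alpha_1^\top\bar C\alpha_1+2\alpha_1^\top(g\eta^\top+\eta g^\top)\alpha_0\big]-2y(x)(f_0+\mathbb Ef_2)+y(x)^2 .
$$

**Proposition 5.2 (Accuracy of one loop).** If $\lambda\ge\sqrt\kappa$, then $\operatorname{err}(\widehat T^{\rm loop})\le C\kappa/\lambda^2$. If $\kappa,\lambda\ge C$, then $\operatorname{err}(\widehat T^{\rm loop})\ge c\min\{1,\kappa/\lambda^2\}$. The critical width of this formula therefore has order $\kappa^{3/2}$.

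*Proof.* Since $f_j=g^\top\alpha_j+\eta^\top\alpha_{j-1}$, collecting terms gives
$$
\widehat T_x^{\rm loop}=z_0^2+2z_0\mathbb Ef_2+\mathbb Ef_1^2+\mathbb E[2\alpha_0^\top\Sigma\alpha_2+\alpha_1^\top\Sigma\alpha_1].
\tag{17}
$$
The last expectation is at most $6/\lambda^2$ in absolute value, because
$$
\Sigma\preceq G/n\preceq R^{-1}/n,\quad R^{-1/2}\alpha_j=(-X_0)^jR^{1/2}\mathbf y,\quad \|R^{1/2}\mathbf y\|^2\le\kappa,\quad \|\mathbb EX_0^2\|\le2/\lambda .
$$
The other three terms of (17) differ from $T_x$ by
$$
2z_0\mathbb Ef_{\ge3}+2\mathbb E[f_1f_{\ge2}]+\mathbb Ef_{\ge2}^2 .
$$
Split $f_{\ge3}=f_3+f_{\ge4}$ and $f_{\ge2}=f_2+f_{\ge3}$. By (16), the difference is at most $C(|z_0|\sqrt\kappa+\kappa)/\lambda^2$ in absolute value. Also $|z_0|\le\sqrt{T_x}+|\mathbb Ef_{\ge2}|\le\sqrt{T_x}+C$. The upper bound follows.

For the lower bound, use the vectors of Subsection 4.1 with $d=4$. Take $\bar y=\chi_3/\sqrt2$, $y(x_\star)=0$, and $\mu=\delta_{x_\star}$. Let $(\psi,\phi(x_\star))$ equal
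$$
(\chi_1/\sqrt\kappa,\,1),\qquad((\chi_1\pm\chi_2)/3,\,0),\qquad((\chi_2\pm\chi_3)/3,\,0)
$$
with probabilities $1/2$, $1/\kappa$, $1/\kappa$, and zero otherwise. The signs are uniform.

In the basis $\chi_1,\chi_2,\chi_3$, the matrix $G$ is diagonal, $\Delta_{13}=0$, and $k(x_\star)$ is parallel to $\chi_1$. Thus $f_0=f_1=0$, and (17) gives $|\widehat T^{\rm loop}|\le6/\lambda^2$.

Let $n_1,n_2,n_3$ count the three types. Cramer's rule on this three-dimensional space gives
$$
f=\frac{n_1}{\sqrt{2\kappa}}\,\frac{S_{12}S_{23}}{\det(S+\lambda)} .
$$
For large $\lambda$, with probability at least $1/2$ we have $n_1\ge n/4$ and $n_2,n_3\in[\lambda/2,2\lambda]$. On this event the determinant is at most $(3\lambda)^3$, by Hadamard's inequality. Given the types, $\mathbb E[S_{12}^2S_{23}^2]=n_2n_3/9^4$. Hence $T\ge c\kappa/\lambda^2$, which proves the claim for large $\kappa$. ∎

At fixed $N$ and $\gamma$, this upper bound and (14) show that the worst-case remainder has order exactly $n^{-2}$.

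The failure below $N^{3/2}$ also occurs for a standard activation. The bias in the next example is an instance of the effective-ridge shift described for Gaussian features by Jacot et al. (2020). Its square is a two-loop term.

**Proposition 5.3 (Failure for tanh features).** Let $\gamma=1$ and $\phi(x)=\tanh(w^\top x)$ with $w\sim\mathcal N(0,I_N)$. For large even $N$ there is an instance with inputs of norm at most two such that, for all $n\ge N^{5/4}$,
$$
|\widehat T^{\rm loop}|\le C\frac Nn,\qquad
\mathbb Eq_\Theta\le C\sqrt{\frac{N\log N}{n}},\qquad
T\ge c\frac{N^3}{n^2}.
$$

*Proof.* Let $x_j$ be the $j$th basis vector for $j\le N/2$, and twice that vector for $j>N/2$. Let $\mu$ be the point mass at $x_\star=N^{-1/2}\mathbf 1$, with $y(x_\star)=0$.

The matrix $G$ is diagonal, with two distinct values that do not depend on $N$. On each half, $\sqrt N g_j$ converges to $\mathbb E[w_j\phi(x_j)]\,\mathbb E[\tanh'(w_1)]>0$. Choose
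$$
y_j=\pm c_0\frac{1+G_{jj}}{\sqrt N g_j},
$$
with opposite signs on the two halves and a constant $c_0>0$ small enough that $|y_j|\le1$. Then $z_0=0$ and $|g^\top R^2\mathbf y|\asymp\sqrt N$.

For a single feature, put $\boldsymbol\phi=(\phi(x_j))_j$ and
$$
r=\phi(x_\star)-g^\top R\boldsymbol\phi,\qquad a=\boldsymbol\phi^\top R\mathbf y,\qquad t=\boldsymbol\phi^\top R\boldsymbol\phi .
$$
The coordinates of $\boldsymbol\phi$ are independent, centered, and bounded. Hence $\|r\|_{L^4}\le C$, $\|a\|_{L^4}\le C\sqrt N$, $\mathbb Et\asymp N$, and $\operatorname{Var}t\le CN$. Also $\mathbb E[r\boldsymbol\phi]=Rg$. From (3),
$$
n\,\mathbb Ef_1^2=\operatorname{Var}(ra)\le CN,
\qquad
-n\,\mathbb Ef_2=\mathbb E[rta]-g^\top R^2GR\mathbf y=(\mathbb Et)\,g^\top R^2\mathbf y+O(N).
$$
The first claim follows from (17). The second follows from (6) and $q_\Theta\le\sqrt2\|X_0\|$. Finally, $|\mathbb Ef_2|\asymp\sqrt N/\lambda$, whereas $|\mathbb Ef_{\ge3}|\le C\sqrt N/\lambda^2$. The third claim follows from $T\ge(\mathbb Ef)^2$. ∎

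### 5.3 A cubic formula with the optimal threshold

Let $(\tilde\Delta,\tilde\eta)$ be centered and Gaussian with covariance $V/n$. Define $\tilde f_j$ by substituting this pair into (3), and set
$$
\widehat T^{\rm cub}=\int\widehat T_x^{\rm cub}\,d\mu(x),
\qquad
\widehat T_x^{\rm cub}=\mathbb E\big(z_0+\tilde f_1+\tilde f_2+\tilde f_3\big)^2 .
$$
By Wick's formula, this is a finite sum of contractions with at most three copies of $V$. It uses the same input as the one-loop formula.

**Proposition 5.4 (Optimal use of the covariance).** For $\lambda\ge C\kappa^{1/4}$,
$$
\operatorname{err}(\widehat T^{\rm cub})\le C\Big(\frac{\sqrt\kappa}{\lambda^2}+\frac1\lambda\Big).
$$
This matches (14) for $m=2$ when $\lambda\le\kappa\le N\lambda$. At fixed $\gamma$, the critical width has the optimal order $N^{5/4}$.

*Proof.* Put $\tau=\sqrt\kappa/\lambda^2$ and
$$
[A_1,\dots,A_j]=(-1)^{j-1}u^\top A_1PA_2\cdots PA_jv,
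$$
so that $f_j=[X,\dots,X]$. Define the deterministic linear functional
$$
\Lambda(A)=\mathbb E\big([A,X,X]+[X,A,X]+[X,X,A]\big),
$$
and let
$$
h_1=f_1+\Lambda(X),\qquad h_2=\sum_{i\ne j}[Z_i,Z_j],\qquad h_3=\sum_{i,j,k\text{ distinct}}[Z_i,Z_j,Z_k].
$$
These variables are centered and mutually orthogonal. Set $h=z_0+\mathbb Ef_2+h_1+h_2+h_3$.

We first compare $h$ with the Gaussian polynomial $z_0+\tilde f_1+\tilde f_2+\tilde f_3$. The latter has mean $z_0+\mathbb Ef_2$, and its first Wiener chaos has second moment $\mathbb Eh_1^2$. For $j=2,3$, its $j$th chaos has second moment
$$
n^j\sum_{\pi}\mathbb E\big([Z_1,\dots,Z_j]\,[Z_{\pi(1)},\dots,Z_{\pi(j)}]\big),
$$
where $\pi$ ranges over permutations of $\{1,\dots,j\}$. The same expression, with $n^j$ replaced by $n(n-1)\cdots(n-j+1)$, equals $\mathbb Eh_j^2$. Thus
$$
(1-3/n)\,\widehat T_x^{\rm cub}\le\mathbb Eh^2\le\widehat T_x^{\rm cub}.
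\tag{18}
$$

We next compare $h$ with $f-y(x)$. In $f_3$, the terms with three equal indices sum to a variable of $L^2$ norm at most $C\tau$, by (15). For the terms with exactly two equal indices, averaging over the repeated feature gives $(1-1/n)\Lambda(X)$. What remains is a sum over pairs $i\ne j$ whose summands are centered in each feature. Distinct unordered pairs are orthogonal, so (15) with $k=6$ and $b=2$ bounds its norm by $C\tau$. Therefore
$$
\|f_3-h_3-(1-1/n)\Lambda(X)\|_{L^2}\le C\tau .
$$
Orthogonality and (16) now give $\|\Lambda(X)\|_{L^2}\le C\sqrt\kappa\,\lambda^{-3/2}\le C\lambda\tau$. Since $n\ge\lambda$, we may drop the factor $1-1/n$ in the last display.

In $f_2$, the remaining part is $D=\sum_i([Z_i,Z_i]-\mathbb E[Z_i,Z_i])$. Up to an additive constant,
$$
-[Z,Z]=(\xi^\top P\xi)(u^\top\xi)(\xi^\top v)-(u^\top MP\xi)(\xi^\top v)-(u^\top\xi)(\xi^\top PMv).
$$
By (4), each of the last two terms is at most $C\sqrt\kappa/(n\lambda)$ in absolute value. For the first, $\xi^\top P\xi\le2/\lambda$ and
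$$
n\,\mathbb E\big[(u^\top\xi)^2(\xi^\top v)^2\big]=\mathbb Ef_1^2+n(u^\top Mv)^2\le\mathbb Ef_1^2+2 .
$$
Hence $\|D\|_{L^2}\le C(1+\|f_1\|_{L^2})/\lambda$. Moreover, $\|f_1\|_{L^2}\le\|h\|_{L^2}+C\lambda\tau$.

Combining these estimates with $\|f_{\ge4}\|_{L^2}\le C\tau$ gives
$$
\|f-y(x)-h\|_{L^2}\le C(\tau+\lambda^{-1})(1+\|h\|_{L^2}).
$$
For $\lambda\ge C\kappa^{1/4}$ with a large enough constant, the prefactor is at most $1/2$. It follows that $|\mathbb Eh^2-T_x|\le C(\tau+\lambda^{-1})(1+T_x)$. Apply (18) and integrate over $x$. Optimality follows from Corollary 4.4. ∎

## 6 Conclusion

At fixed regularization, the one-loop test-error formula is uniformly accurate from width $N^{3/2}$. Its input supports accurate prediction from width $N^{5/4}$, and no earlier. Each further vertex lowers the exponent, but no finite number brings it to one. The training error behaves differently: by Proposition 3.3, the mean kernel determines it up to a vanishing error from width of order $N\log N$. The test-error failures occur with $q_\Theta\to0$, so this diagnostic cannot certify accuracy uniformly in the sample size.

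Three questions remain open here. At fixed $N$ and $m\ge2$, our bounds on the critical width differ by a factor $\log(1/\gamma)$. The upper bounds do not treat the dependent features of deeper networks. Finally, the thresholds may be smaller when the design is sampled from the test population.

## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*, 2017.
- A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319, 2001.
- S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2006.
- L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.
- L. Dubins and E. Spanier. How to cut a cake fairly. *Amer. Math. Monthly* 68, 1961.
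- B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.
- N. El Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* 19, 2009.
- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.
- T. Kim. Loop corrections in random feature models: training error and generalization gap. arXiv:2604.12827, 2026.
- H. Latourelle-Vigeant and E. Paquette. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194, 2023.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
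- D. Roberts, S. Yaida, and B. Hanin. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
- S. Wang. Simple and almost assumption-free out-of-sample bound for random feature mapping. arXiv:1909.11207, 2019.
- Z. Wang and Y. Zhu. Overparameterized random feature regression with nearly orthogonal data. *AISTATS*, 2023.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
- S. Yaida. Non-Gaussian processes and neural networks at finite widths. *MSML*, 2020.
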